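# COMPARING IS EASIER THAN DIFFERENTIATING: A TWO-POINT PROOF OF DEBT–MOTION CONSERVATION

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen representation can support the optimal action in one environment and lose value in a nearby one. The debt–motion conservation theorem of Anonymous (2026) quantifies this loss: the second-order value of adapting splits as $\Omega=\Gamma_\phi+\Lambda_\phi$, a part that the code has discarded and a part that it can execute. The original proof constructs an optimizer path, differentiates it twice, and differentiates the optimized value three times. We show that the two endpoints of that path suffice. Stationarity at both gives one linear equation, and a difference of squares turns it into a cubic bound on the error in the gain from adapting. A single tower-property identity then gives both conservation and refinement. The argument proves the whole theorem under its original hypotheses, including the exact quadratic case, with an explicit remainder constant that does not depend on the code.

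## 1 Introduction

A basic question about a compressed controller is how much value it can recover after its environment changes. For smooth continuous actions, Anonymous (2026, Theorem 2) answers it with a projection. The derivative of the optimal action is projected onto functions of the code in the metric of action curvature. The projected part is *executable motion*, the residual is *representation debt*, and each gives a value difference up to a cubic error. The analytic difficulty is to bound that error in a form that can be averaged over histories.

Take $W\sim\mathrm{Unif}[-1,1]$, the code $C=|W|$, actions $a\in[0,6]$, shifts $|\delta|\le1$, and

$$Q_\delta(W,a)=-\tfrac12\big(a-W^2-(W+\delta)^2\big)^2 .$$

The code retains the nominal action $2W^2$, the optimizers are almost surely interior, and the debt is $2\delta^2/3$. However, the linearized optimal action $2W(W+\delta)$ is infeasible with probability $|\delta|/2$. A general proof therefore cannot just evaluate the linearized policy, however small the shift. The original proof avoids this problem by following the true optimizer through all intermediate shifts.

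Our proof rests on one observation: *the gain from adapting can be computed from the two optimizers alone*. The segment joining them is feasible by convexity, and the action gradient vanishes at both ends. This gives a linear equation that controls both the size of the displacement and its distance from the linearized displacement. The linearized action appears only in algebra and never has to be executed.

## 2 Representation and Adaptation Gain

Let the history $W$ have a fixed law, and let $C=\phi(W)$ be its code. An action $a\in\mathcal A\subset\mathbb R^m$ has value $Q_\delta(W,a)$ under the shift $\delta\in\mathbb R^d$. An encoded policy may use $C$, the shift, and independent private randomization. Write $V^\star_{\delta,\phi}$ for the supremum of expected value over these policies. The raw optimum $V^\star_\delta$ is the same quantity for the identity code $\mathrm{id}(W)=W$.

The nominal optimizer $a_0(W)$ is assumed to be a function of $C$. The frozen policy $\pi_0$ plays it and earns $V_\delta^{\pi_0}=\mathbb E\,Q_\delta(W,a_0)$. Define the *gain* of a code by

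$$\Delta_\phi(\delta)=V^\star_{\delta,\phi}-V_\delta^{\pi_0}.$$

Representation debt is then a difference of two gains:

$$\alpha_\phi(\delta)=V^\star_\delta-V^\star_{\delta,\phi}=\Delta_{\mathrm{id}}(\delta)-\Delta_\phi(\delta). \tag{1}$$

A gain compares two actions in the same environment, so the direct effect of $\delta$ on value never needs to be expanded.

## 3 Debt–Motion Geometry from Two Points

Evaluate the action curvature and the cross derivative at $(0,a_0)$, and put

$$H=-\nabla^2_{aa}Q,\qquad G=\nabla_a\nabla_\delta Q,\qquad J=H^{-1}G,\qquad L_\phi=\mathbb E[H\mid C]^{-1}\,\mathbb E[G\mid C].$$

The sensitivity, motion, and debt matrices are

$$\Omega=\tfrac12\mathbb E[J^\top HJ],\qquad \Lambda_\phi=\tfrac12\mathbb E[L_\phi^\top HL_\phi],\qquad \Gamma_\phi=\tfrac12\mathbb E[(J-L_\phi)^\top H(J-L_\phi)].$$

In particular, $L_{\mathrm{id}}=J$ and $\Lambda_{\mathrm{id}}=\Omega$.

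Assumption 2 in Appendix A restates the original hypotheses. It supplies a ball $\mathcal N$ of shifts, interior optimizers, a strong-concavity constant $\mu$, and derivative envelopes $K_2\in L^6$ and $K_3\in L^2$. Set

$$M=\|K_3\|_{L^2}\big(1+\|K_2\|_{L^6}/\mu\big)^3 .$$

**Theorem 1** (Debt–motion conservation; Anonymous, 2026, with explicit remainders)**.** *Let Assumption 2 hold. For every $\delta\in\mathcal N$,*

$$\big|V^\star_{\delta,\phi}-V^{\pi_0}_\delta-\delta^\top\Lambda_\phi\delta\big|\le M\|\delta\|^3, \tag{2}$$

$$\big|\alpha_\phi(\delta)-\delta^\top\Gamma_\phi\delta\big|\le 2M\|\delta\|^3, \tag{3}$$

*and $\Omega=\Gamma_\phi+\Lambda_\phi$. If two codes generate $\sigma$-fields $\mathcal C_1\subseteq\mathcal C_2$, then*

$$\Gamma_1-\Gamma_2=\Lambda_2-\Lambda_1=\tfrac12\mathbb E[(L_2-L_1)^\top H(L_2-L_1)]\succeq0. \tag{4}$$

*For the quadratic objectives of Proposition 4, the left sides of (2) and (3) are zero.*

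The proof uses two exact formulas for the displacement $x$ of the optimizer:

$$\widehat Hx=\widehat G\delta,\qquad \text{gain}=\tfrac12x^\top\widetilde Hx .$$

Here $\widehat H$ and $\widehat G$ are averages along the segment between the two optima, and $\widetilde H$ is an intermediate curvature. Replacing these matrices by their nominal values has a cubic cost, which proves (2). The tower property gives the second equality in (4). Applying both results to the identity code gives the rest. Appendix A contains the complete argument.

## 4 What the Two-Point Argument Removes

Table 1 compares the argument with the original, which is the only earlier proof of the theorem known to us.

**Table 1: The two proofs, task by task.**

| Task | Anonymous (2026, Appendices A.1–A.2) | This paper |
|---|---|---|
| Control the optimizer | Implicit function theorem, then bounds on two derivatives of the optimizer path | Fundamental theorem of calculus on one segment |
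| Control the value | Envelope identity and a bound on the third derivative of the optimized value | Second-order Taylor formula at a fixed shift, and a difference of squares |
| Obtain both value laws | Raw, conditional, and frozen expansions, with cancellation of the pure-$\delta$ terms | One gain estimate, used for two codes |
| Conservation and refinement | An orthogonality computation and a separate Hilbert-space argument | One matrix identity |
| Exact quadratic case | A separate maximization and cancellation | The same estimate with Lipschitz constant zero |

No sensitivity theorem or lemma of the original paper is invoked. The objective is differentiated only twice, and third derivatives serve only to make the second derivatives Lipschitz. The estimate at $\delta$ also uses interiority only at the shifts $0$ and $\delta$.

## 5 Related Work and Discussion

The theorem, its hypotheses, and the debt–motion interpretation are due to Anonymous (2026). Weighted projections describe optimal rules in quadratic team problems (Radner, 1962), and (4) is the corresponding Pythagorean identity. Quadratic approximations also govern the value of information in smooth decision problems and the effect of small perturbations in Bayesian games (De Lara and Gossner, 2019; Lambert et al., 2018).

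Second-order sensitivity of optimal values is a classical subject (Fiacco, 1983; Bonnans and Shapiro, 2000). The closest quantitative results are those of Spokoiny (2025, Theorems 3.4–3.5), which give cubic value errors with sharper constants for linear perturbations. They require a smallness condition and smoothness on an ellipsoid containing the Newton step. Assumption 2 supplies neither uniformly over histories, because its envelopes may be unbounded and its optimizers may approach the boundary. Lemma 3 instead uses the global curvature bound and the second stationary point, both of which the assumption provides.

The calculus behind Lemma 3 is also classical. Textbook proofs of the theorem of Wilks (1938) combine a mean-value expansion of the score with a Taylor expansion about the maximizer. Spokoiny (2025, Lemma 3.1) uses the same two steps for quadratic objectives, and Giordano et al. (2019) use integrated Hessians to bound the error of linearized optimizers. The idea of seeking an exact identity between stationary values was suggested by the error representations of Becker and Rannacher (2001). What this paper adds is the reduction of the full conservation theorem to one such estimate, valid at every history without localization.

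Theorem 1 concerns a single decision under a fixed history law, as does the original. The finite-horizon extension and the Gaussian evidence frontier of Anonymous (2026) are separate statements and are not reproved here.

## Reproducibility Statement

All hypotheses and proofs appear after the references. No step relies on computation.

## AI Use Statement

A language model developed the argument and wrote this paper. The proofs have not been formally verified.

## References

Anonymous. Acting is easier than adapting: The geometry and design of adaptation-sufficient representations. Submission to *ICLR 2027*, 2026.

Roland Becker and Rolf Rannacher. An optimal control approach to a posteriori error estimation in finite element methods. *Acta Numerica*, 10:1–102, 2001.

J. Frédéric Bonnans and Alexander Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

Michel De Lara and Olivier Gossner. Payoffs-beliefs duality and the value of information. *arXiv:1908.01633*, 2019.

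Anthony V. Fiacco. *Introduction to Sensitivity and Stability Analysis in Nonlinear Programming*. Academic Press, 1983.

Ryan Giordano, William Stephenson, Runjing Liu, Michael I. Jordan, and Tamara Broderick. A Swiss Army infinitesimal jackknife. In *AISTATS*, 2019. arXiv:1806.00550.

Nicolas S. Lambert, Giorgio Martini, and Michael Ostrovsky. Quadratic games. NBER Working Paper 24914, 2018.

Roy Radner. Team decision problems. *The Annals of Mathematical Statistics*, 33(3):857–881, 1962.

Vladimir Spokoiny. Sharp bounds in perturbed smooth optimization. *arXiv:2505.02002*, 2025. Numbering follows the version dated October 2026.

Samuel S. Wilks. The large-sample distribution of the likelihood ratio for testing composite hypotheses. *The Annals of Mathematical Statistics*, 9(1):60–62, 1938.

## A Two-Point Proof of Debt–Motion Conservation

### A.1 Regularity and the two-point estimate

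The action set $\mathcal A$ is compact and convex, and its interior is nonempty. Shrinking the neighborhood of shifts if necessary, let $\mathcal N$ be a closed ball about zero. A bar denotes conditional expectation given $C$, so that $\bar Q_\delta(C,a)=\mathbb E[Q_\delta(W,a)\mid C]$. We use Euclidean norms and their operator norms. Other choices change the envelopes only by dimensional factors.

**Assumption 2** (Smooth control; Anonymous, 2026, Assumption 6)**.** *There are constants $0<\mu\le\mu'<\infty$ and envelopes $K_2(W),K_3(W)\ge1$ for which the following hold almost surely.*

*(i) The map $(\delta,a)\mapsto Q_\delta(W,a)$ is $C^3$ near $\mathcal N\times\mathcal A$.*

*(ii) For each $\delta\in\mathcal N$, the function $Q_\delta(W,\cdot)$ is $\mu$-strongly concave on $\mathcal A$. Both it and $\bar Q_\delta(C,\cdot)$ have unique maximizers, which are interior. The nominal maximizer $a_0$ is $C$-measurable.*

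*(iii) $\mu I\preceq H\preceq\mu'I$.*

*(iv) On $\mathcal N\times\mathcal A$, second derivatives involving $\delta$ have norm at most $K_2$, and third derivatives have norm at most $K_3$. The variables $Q_0(W,a_0)$, $\nabla_\delta Q_0(W,a_0)$, $K_2^6$, and $K_3^2$ are integrable.*

*(v) For a suitable version of $\bar Q$, differentiation through order three commutes with conditioning on $C$.*

**Conditioning.** We record three routine facts, which the original proof also uses.

(a) *A $C$-measurable action can be substituted into (v) through order two.* This is immediate for actions with finitely many values and follows in general by continuity and dominated convergence. An integrable majorant exists because the derivatives through order two are integrable at $(0,a_0)$, the third derivatives are bounded by $K_3$, and the domain is compact and convex.

(b) *The encoded optimum is $V^\star_{\delta,\phi}=\mathbb E\max_a\bar Q_\delta(C,a)$.* For the upper bound, fix the private randomness and use (a). For the lower bound, play the best of the first $n$ actions in a dense sequence and let $n\to\infty$.

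(c) *The objective $\bar Q$ has action curvature at least $\mu I$ and cross derivative of norm at most $\bar K_2$. Both matrices are $\bar K_3$-Lipschitz for the distance $\|\delta-\delta'\|+\|a-a'\|$.* By (ii) and (iv), $Q$ satisfies these inequalities with $K_2,K_3$. Condition them on a countable dense set and extend by continuity.

The analytic content of the theorem is the following deterministic estimate.

**Lemma 3** (Two-point gain estimate)**.** *Let $f(\theta,a)$ be $C^2$ near $\mathcal N\times\mathcal A$, and fix $a_0\in\mathcal A$. Write $H_f=-\nabla^2_{aa}f$ and $G_f=\nabla_a\nabla_\theta f$, with values $H_0,G_0$ at $(0,a_0)$. Suppose that, at every $(\theta,a)\in\mathcal N\times\mathcal A$,*

$$H_f\succeq\mu I,\qquad \|G_f\|\le k_2,\qquad \max\{\|H_f-H_0\|,\|G_f-G_0\|\}\le k_3\big(\|\theta\|+\|a-a_0\|\big).$$

*Suppose also that $\nabla_af$ vanishes at $(0,a_0)$ and at $(\delta,a_0+x)\in\mathcal N\times\mathcal A$. Put*

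$$g=f(\delta,a_0+x)-f(\delta,a_0),\qquad y=H_0^{-1}G_0\delta,\qquad r=(1+k_2/\mu)\|\delta\|.$$

*Then*

$$\|H_0(x-y)\|\le\tfrac12k_3r^2,\qquad \big|g-\tfrac12y^\top H_0y\big|\le k_3r^3. \tag{5}$$

*Proof.* Let $\widehat H,\widehat G$ be the averages of $H_f,G_f$ over the segment $(t\delta,a_0+tx)$, $0\le t\le1$. The action gradient vanishes at both ends, so the fundamental theorem of calculus gives

$$\widehat Hx=\widehat G\delta. \tag{6}$$

Since $\widehat H,H_0\succeq\mu I$, both $x$ and $y$ have norm at most $k_2\|\delta\|/\mu$. Thus $\|\delta\|+\|x\|\le r$, and each average is within $\int_0^1k_3tr\,dt=k_3r/2$ of its nominal value. By (6),

$$H_0(x-y)=(H_0-\widehat H)x+(\widehat G-G_0)\delta,$$

which proves the first bound.

Next expand $f(\delta,\cdot)$ about its stationary point $a_0+x$. Taylor's formula gives

$$g=\tfrac12x^\top\widetilde Hx,\qquad \widetilde H=H_f(\delta,a_0+sx)\ \text{ for some }s\in[0,1]. \tag{7}$$

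Here $\|\widetilde H-H_0\|\le k_3r$. A difference of squares now yields

$$\big|2g-y^\top H_0y\big|=\big|x^\top(\widetilde H-H_0)x+(x+y)^\top H_0(x-y)\big|\le k_3r^3+2r\cdot\tfrac12k_3r^2=2k_3r^3.\qquad\square$$

**Proposition 4** (Quadratic objectives have exact gains)**.** *In place of Assumption 2, suppose that*

$$Q_\delta(W,a)=c_\delta(W)+(h(W)+G(W)\delta)^\top a-\tfrac12a^\top H(W)a,$$

*with integrable coefficients, $H\succeq\mu I$, and $a_0=H^{-1}h$ measurable with respect to $C$. Suppose that the unconstrained maximizers of $Q_\delta$ and $\bar Q_\delta$ lie in $\mathcal A$ for all $\delta\in\mathcal N$. Then they equal $a_0+J\delta$ and $a_0+L_\phi\delta$, the matrices $J$ and $L_\phi$ are bounded, and*

$$\Delta_{\mathrm{id}}(\delta)=\delta^\top\Omega\delta,\qquad \Delta_\phi(\delta)=\delta^\top\Lambda_\phi\delta .$$

Taking $c_\delta$ quadratic in $\delta$ gives the jointly quadratic subclass of Anonymous (2026, Proposition 8).

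*Proof.* The objective $\bar Q$ has the same form as $Q$, with $\bar h=\bar Ha_0$. Lemma 3 applies to it with $k_2=\|\bar G\|$ and $k_3=0$. Hence $x=L_\phi\delta$ and $g=\frac12\delta^\top L_\phi^\top\bar HL_\phi\delta$. Because $\|L_\phi\delta\|\le\operatorname{diam}\mathcal A$ throughout the ball $\mathcal N$, the matrix $L_\phi$ is bounded. Taking expectations gives the formula for $\Delta_\phi$. The identity code gives the raw statements. $\square$

### A.2 Proof of Theorem 1

All matrix products below are integrable, since $H$ is bounded, $\|G\|\le K_2$, and every code satisfies $\|L_\phi\|\le\bar K_2/\mu$.

**The gain law.** Apply Lemma 3 to $f(\theta,a)=\bar Q_\theta(C,a)$, with $a_0+x$ its maximizer at $\delta$. Fact (c) gives the required bounds with $k_j=\bar K_j$. The shifted maximizer is stationary because it is interior. Fact (a) gives

$$\nabla_af(0,a_0)=\mathbb E[\nabla_aQ_0(W,a_0)\mid C]=0,\qquad H_0=\bar H,\qquad G_0=\bar G.$$

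Thus $y=L_\phi\delta$ and $\frac12\mathbb E[y^\top H_0y]=\delta^\top\Lambda_\phi\delta$, while $\mathbb Eg=\Delta_\phi(\delta)$ by (a) and (b). Taking expectations in (5),

$$\big|\Delta_\phi(\delta)-\delta^\top\Lambda_\phi\delta\big|\le\mathbb E\big[\bar K_3(1+\bar K_2/\mu)^3\big]\|\delta\|^3\le M\|\delta\|^3 .$$

The last step uses Cauchy–Schwarz and the fact that conditioning does not increase $L^p$ norms. This proves (2). The identity code also satisfies Assumption 2, so

$$\big|\Delta_{\mathrm{id}}(\delta)-\delta^\top\Omega\delta\big|\le M\|\delta\|^3. \tag{8}$$

**The matrix law.** Let $\mathcal C_1\subseteq\mathcal C_2$. For $j=1,2$, both $L_1$ and $L_j$ are $\mathcal C_j$-measurable, and therefore

$$\mathbb E[L_1^\top HL_j]=\mathbb E\big[L_1^\top\,\mathbb E[H\mid\mathcal C_j]\,L_j\big]=\mathbb E\big[L_1^\top\,\mathbb E[G\mid\mathcal C_j]\big]=\mathbb E[L_1^\top G].$$

The right side does not depend on $j$, so $\mathbb E[L_1^\top HL_2]$ equals the symmetric matrix $2\Lambda_1$. Expanding the square gives

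$$0\preceq\tfrac12\mathbb E[(L_2-L_1)^\top H(L_2-L_1)]=\Lambda_2-\Lambda_1. \tag{9}$$

**Conclusion.** With $\mathcal C_1=\sigma(C)$ and $\mathcal C_2=\sigma(W)$, equation (9) reads $\Gamma_\phi=\Omega-\Lambda_\phi$. This is conservation. Using it for each of two nested codes turns (9) into (4). By (1), subtracting the expansions in (8) and (2) gives (3).

For the objectives of Proposition 4, $H$ and $G$ are integrable and $J,L_\phi$ are bounded, so the same computation gives $\Gamma_\phi=\Omega-\Lambda_\phi$. Both gains are exact, and hence so is their difference. $\square$

**Two by-products.** Under Assumption 2, the first bound in (5) shows that $J$ and $L_\phi$ are the derivatives at zero of the raw and encoded optimizers. The lemma also gives the extension of exactness noted in the original Proposition 8. If an optimizer is affine in $\delta$, then $x-y$ is both linear and $O(\|\delta\|^2)$, so $x=y$. If in addition the action curvature equals $H_0$ between $a_0$ and that optimizer, then (7) gives $g=\frac12y^\top H_0y$ exactly.
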